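\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks,citecolor=purple,linkcolor=purple]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\den}{\operatorname{den}}

\title{\textbf{The Cost of Integer Allocations in the Service Rate Region}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
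Alfarano, K\i l\i\c{c}, Ravagnani, and Soljanin proved that a coded storage system can serve any rational point of its service rate region without splitting requests, provided that it is used sufficiently many times. We determine how many uses are needed in the worst case. With $n$ servers, a point with denominator $t$ needs at most $t\,n^{(n-2)/2}$ uses. Over every finite field other than $\F_2$, this bound is sharp within a factor of $5$ for infinitely many $n$. Over $\F_2$ it can be improved exponentially. With $k$ data objects, the worst-case factor is $(\Theta(k))^{n/2}$, uniformly in $n>k$. We also show that $O(\sqrt{k})$ spare uses suffice to avoid splitting requests, and that this order is optimal. The constructions are based on Gauss sums, symmetric designs, and Reed--Solomon codes.
\end{abstract}

\section*{Introduction}

A coded storage system keeps linear combinations of $k$ data objects on $n$ servers of limited capacity. An object can usually be recovered from several sets of servers, and its requests are distributed among them. The request rates that can be sustained in this way form a polytope, the \emph{service rate region}~\cite{aktas}. Its definition treats requests as arbitrarily divisible. When each request occupies its servers entirely, a rate has to be realized as an average over some number $s$ of uses of the system, and $s$ is the period of the resulting schedule.

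The relation between the two models was considered in~\cite{kazemi}, where service rates are linked to fractional matchings and batch codes. Alfarano, K\i l\i\c{c}, Ravagnani, and Soljanin~\cite{akrs} proved that the rates realizable for some $s$ are exactly the rational points of the region, and that they are dense in it. Later work describes the regions of MDS codes~\cite{lymds,oval}, Reed--Muller codes~\cite{lyrm,yu}, and Hamming codes~\cite{hamming}, and studies the code parameters needed to support given rates~\cite{params}. The theorem of~\cite{akrs} contains no estimate for $s$ or for the speed of approximation, and we are not aware of such estimates in the later literature.

Denominators have been studied for other combinatorial linear programs. Upper bounds usually come from Cramer's rule and Hadamard's inequality, which in our setting give a factor $n^{n/2}$. The closest lower bound we know is due to Alon and V\~u~\cite{alonvu}. Extending a construction of H\aa stad, they showed that the largest degree of an indecomposable regular multi-hypergraph on $n$ vertices is $n^{(1/2+o(1))n}$. See also~\cite{denom} for denominators of binary matrices and~\cite{bonamy} for those of fractional chromatic numbers. A lower bound for hypergraphs does not directly give one for codes: prescribing some recovery sets creates others, and a schedule may use all of them.

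\bigskip
\noindent\textbf{Contributions.}\,
We give sharp quantitative versions of both parts of the theorem of~\cite{akrs}. The number of uses that realizes a rational point is a multiple of its denominator, and we call the least possible quotient the \emph{overhead}. Our main result, Theorem~\ref{thm:main}, says that the overhead is at most $n^{(n-2)/2}$, and that over every $\F_q$ with $q\ge3$ it exceeds $n^{(n-2)/2}/5$ for an infinite family of MDS matrices. All our lower bounds hold with every recovery set available.

We then show that the largest overhead with $k$ objects lies between $(ck)^{n/2}$ and $(2k)^{n/2}$ for an absolute constant $c>0$. For binary codes it is at most $2(n/3)^{n/2}$ when $n\ge12$, so the assumption $q\ge3$ cannot be dropped. Finally, we prove that any requests that fit fractionally in $\tau$ uses can be served without splitting in at most $\tau+11\sqrt k$ uses, and that more than $\tau+\sqrt k/5$ may be necessary. The upper bound in this last result, and nothing else in the paper, relies on the recent proof of the Koml\'os conjecture~\cite{gfl}.

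Section~\ref{sec:model} sets up the model and defines the overhead. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:designs} treats the dependence on $k$ and the binary field, and Section~\ref{sec:rate} treats the speed of approximation. The results we quote from other areas are collected in the appendix.

\section{System Model and Problem Statement}\label{sec:model}

We use the model of~\cite{akrs} with server capacity $1$. Throughout, $q$ is a prime power, $n>k\ge2$, and $[n]=\{1,\dots,n\}$. Vectors are columns. We write $e_i$ for a standard basis vector, $\one_R$ for the indicator vector of a set $R$, and $\one$ for the all-one vector.

\subsection{Storage and Service}

A system is given by a matrix $G\in\F_q^{k\times n}$ of rank $k$ without zero columns. Its rows correspond to objects and its columns to servers. It is \textbf{systematic} if it begins with the $k\times k$ identity matrix, and \textbf{MDS} if any $k$ of its columns are independent.

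A set $R\subseteq[n]$ is a \textbf{recovery set} for object $i$ if $e_i$ lies in the span of the columns indexed by $R$. A \textbf{$G$-system} $\mR=(\mR_1,\dots,\mR_k)$ consists of a nonempty family $\mR_i$ of recovery sets for each object. Taking all recovery sets gives $\mR^{\rm all}(G)$, and taking the inclusion-minimal ones gives $\mR^{\min}(G)$. A minimal recovery set indexes independent columns, so it has at most $k$ elements.

\begin{definition}
An \textbf{allocation} for $\mR$ is a vector $x=(x_{i,R}\mid i\in[k],\,R\in\mR_i)$ of nonnegative reals. Its \textbf{rate} and its \textbf{load} are
\[
\lambda(x)=\sum_{i,R}x_{i,R}\,e_i\in\R^k,\qquad \delta(x)=\sum_{i,R}x_{i,R}\,\one_R\in\R^n .
\]
It is \textbf{feasible} if $\delta(x)\le\one$, and it \textbf{saturates} the server $\nu$ if $\delta(x)_\nu=1$. The \textbf{service rate region} $\Lambda(\mR)$ is the set of rates of feasible allocations.
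\end{definition}

\subsection{Integer Allocations and the Overhead}

In $s$ uses of the system, each recovery set is employed an integer number of times and each server is contacted at most $s$ times. The resulting average rates form the set
\[
\Lambda_1(\mR,s)=\{\lambda(x)\mid x \text{ is feasible and } sx \text{ is an integer vector}\}.
\]
The following is the result that we strengthen.

\begin{theorem}[{\cite[Theorem 3.3]{akrs}}]\label{thm:akrs}
For every $G$-system $\mR$, the set $\bigcup_{s\ge1}\Lambda_1(\mR,s)$ equals $\Lambda(\mR)\cap\Q^k$, and its closure is $\Lambda(\mR)$.
\end{theorem}

For $\lambda\in\Q^k$, let $\den(\lambda)$ be the least positive integer $t$ with $t\lambda\in\Z^k$. If $\lambda\in\Lambda_1(\mR,s)$, then $\den(\lambda)$ divides $s$.

\begin{definition}
The \textbf{overhead} of $\lambda\in\Lambda(\mR)\cap\Q^k$ is the positive integer
\[
\omega(\mR,\lambda)=\frac{\min\{s\mid\lambda\in\Lambda_1(\mR,s)\}}{\den(\lambda)} .
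\]
\end{definition}

\begin{remark}\label{rem:multiple}
Let $\omega=\omega(\mR,\lambda)$, and let $t$ be any positive integer with $t\lambda\in\Z^k$. Since $\den(\lambda)$ divides $t$, there is a feasible allocation $x$ of rate $\lambda$ such that $t\omega x$ is an integer vector.
\end{remark}

Replacing each recovery set by a minimal one inside it preserves rates and integrality and does not increase loads. Hence $\mR^{\rm all}(G)$ and $\mR^{\min}(G)$ have the same regions and overheads.

\begin{notation}
For these two $G$-systems we write $\Lambda(G)$, $\Lambda_1(G,s)$, and $\omega(G,\lambda)$. Unless a $G$-system is specified, allocations refer to $\mR^{\min}(G)$. We let $\Omega_q(n)$ be the supremum of $\omega(G,\lambda)$ over all matrices $G$ over $\F_q$ with at most $n$ columns and all rational $\lambda\in\Lambda(G)$. We define $\Omega(n,k)$ in the same way, with $G$ ranging over the matrices with at most $n$ columns and at most $k$ rows over all finite fields.
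\end{notation}

\section{The Worst-Case Overhead}\label{sec:main}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
The overhead satisfies the following bounds.
\begin{enumerate}
\item For every $G\in\F_q^{k\times n}$, every $G$-system $\mR$, and every $\lambda\in\Lambda(\mR)\cap\Q^k$,
\[
\omega(\mR,\lambda)\le n^{(n-2)/2}.
\]
\item Let $q\ge3$ and $n=p+1$, where $p\equiv7\pmod{12}$ is prime. There are an MDS matrix $G\in\F_q^{(n-1)\times n}$ and a rational point $\lambda\in\Lambda(G)$ with
\[
\omega(G,\lambda)>\tfrac15\,n^{(n-2)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:primes}, for every large $n$ there is such a prime $p<n$ with $n-p=O(n/\log^2n)$. Thus $\Omega_q(n)=n^{n/2}e^{-o(n)}$ as $n\to\infty$ through all integers, for every $q\ge3$. Equivalently, $\Omega_q(n)^{2/n}\sim n$.
\end{remark}

\subsection{The Upper Bound}

To gain a factor $n$ over the usual determinant estimate, we choose an allocation of least total load.

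\begin{notation}\label{not:vertex}
Fix $\lambda\in\Lambda(\mR)\cap\Q^k$. The feasible allocations of rate $\lambda$ form a nonempty polytope. Let $x$ be a vertex of it at which $\one^\top\delta(x)$ is minimum, and let $T$ be the set of servers saturated by $x$. Put $I=\{i\mid\lambda_i>0\}$, and for $i\in I$ choose $R_i\in\mR_i$ with $x_{i,R_i}>0$. Let $F$ be the set of pairs $(i,R)$ with $x_{i,R}>0$ and $R\neq R_i$, and let $m=|F|$. We denote by $M$ the $n\times m$ matrix with columns $\one_R-\one_{R_i}$, for $(i,R)\in F$, and by $M_U$ its submatrix with rows in $U\subseteq[n]$. An empty determinant equals $1$.
\end{notation}

\begin{lemma}\label{lem:vertex}
In Notation~\ref{not:vertex}, the matrix $M$ has the following properties.
\begin{enumerate}
\item The columns of $M_T$ are independent. In particular, $m\le|T|\le n$.
\item If $z\in\R^m$ and $M_Tz\le0$, then $\one^\top Mz\ge0$.
\item Let $U\subseteq T$ be such that $M_U$ is square and nonsingular, and let $d$ be the exponent of the group $\Z^m/M_U\Z^m$. Then $\omega(\mR,\lambda)\le d\le|\det M_U|$.
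\end{enumerate}
\end{lemma}

\begin{proof}
For each $(i,R)\in F$, move an amount $\varepsilon z_{i,R}$ from $x_{i,R_i}$ to $x_{i,R}$. The rate is unchanged, and the load changes by $\varepsilon Mz$. If $M_Tz\le0$, the result is a feasible allocation for small $\varepsilon>0$. Minimality of the total load gives the second claim. If $M_Tz=0$, we can move along both $z$ and $-z$, and so $z=0$ because $x$ is a vertex. This is the first claim.

Let $t=\den(\lambda)$. The servers in $U$ are saturated, so
\[
M_U(tx_F)=t\one-\sum_{i\in I}t\lambda_i\one_{R_i\cap U}\in\Z^m .
\]
As $dM_U^{-1}$ is an integer matrix, $dtx_F$ is an integer vector. The numbers $dtx_{i,R_i}$ are then integers too, since $x$ has rate $\lambda$. Hence $\lambda\in\Lambda_1(\mR,dt)$. Finally, the group has order $|\det M_U|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
It suffices to find $U$ as in Lemma~\ref{lem:vertex} with $|\det M_U|\le n^{(n-2)/2}$. The entries of $M$ lie in $\{0,\pm1\}$. If $m\le n-2$, any admissible $U$ works by Hadamard's inequality. If $m=n$, then $Mz=-\one$ has a solution, which contradicts Lemma~\ref{lem:vertex}(2).

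Suppose $m=n-1$, and put $y_\nu=(-1)^\nu\det M_{[n]\setminus\{\nu\}}$. The column space of $M$ is $y^\perp$. The Cauchy--Binet formula and Hadamard's inequality give $\|y\|_2^2=\det(M^\top M)\le n^{n-1}$, and therefore
\[
\min_\nu|y_\nu|\le n^{(n-2)/2}.
\]
If $T=[n]$, no $y_\nu$ vanishes, since otherwise $-e_\nu\in y^\perp$ would contradict Lemma~\ref{lem:vertex}(2). We can then take $U=[n]\setminus\{\nu\}$ with $|y_\nu|$ minimum. Otherwise $T=[n]\setminus\{\nu\}$ for some $\nu$, and $y_\nu\ne0$ by Lemma~\ref{lem:vertex}(1). For $\nu'\in T$, Lemma~\ref{lem:vertex}(2) applied to the vector $(y_{\nu'}/y_\nu)e_\nu-e_{\nu'}\in y^\perp$ gives $y_{\nu'}/y_\nu\ge1$. Thus $|y_\nu|$ is minimum, and we take $U=T$.
\end{proof}

\subsection{Two Tools for Lower Bounds}

The first tool produces matrices for which we can list all recovery sets of the requested objects.

\begin{lemma}\label{lem:kernel}
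Let $n\ge3$ and let $w,w_1,\dots,w_m\in\F_q^n$ be independent, where $w$ has at least two nonzero entries. There is $G\in\F_q^{(n-1)\times n}$ of rank $n-1$, without zero columns, such that for $j\le m$ the recovery sets for object $j$ are exactly the sets containing the support of $w_j-cw$ for some $c\in\F_q$. If $w=\one$, then $G$ is MDS.
\end{lemma}

\begin{proof}
Extend the vectors to a basis $w,w_1,\dots,w_{n-1}$, and define $G$ by $Gw=0$ and $Gw_j=e_j$. The solutions of $Gu=e_j$ are the vectors $w_j-cw$, and the only dependencies among the columns are the multiples of $w$.
\end{proof}

The second tool is complementary slackness. It is the equality case of a weighted form of the total capacity bound~\cite[Lemma 5.1]{akrs}. Given server weights $y\in\R_{\ge0}^n$, we call $R\in\mR_i^{\min}(G)$ \textbf{light} if it minimizes $y^\top\one_R$ in that family. A feasible allocation is \textbf{tight} if it uses only light sets and saturates all servers of positive weight.

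\begin{lemma}\label{lem:tight}
If one feasible allocation of rate $\lambda$ is tight, then all of them are.
\end{lemma}

\begin{proof}
Let $b_i$ be the weight of a light set for object $i$. Every feasible $x$ of rate $\lambda$ satisfies $\sum_ib_i\lambda_i\le y^\top\delta(x)\le y^\top\one$, with equality throughout exactly when $x$ is tight. The two outer terms do not depend on $x$.
\end{proof}

\subsection{The Lower Bound}

We need a matrix with entries $0,\pm1$ whose determinant is close to Hadamard's bound and whose cokernel is cyclic. We obtain it from Paley's circulant matrix of Legendre symbols~\cite{paley} by deleting one cyclic diagonal.

\begin{notation}
Let $p\equiv7\pmod{12}$ be prime, and let $\chi$ be the Legendre symbol modulo $p$. We identify elements of $\mO=\Z[X]/(X^p-1)$, and of $\R[X]/(X^p-1)$, with their coefficient vectors, indexed by $\F_p$. Put
\[
J=\sum_{a\in\F_p}X^a,\qquad g=\sum_{a\in\F_p}\chi(a)X^a,\qquad f=g-X .
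\]
Then $f(1)=-1$ and $fJ=-J$. Moreover $g^2=J-p$; see Appendix~\ref{app}. Let $C$ be the circulant matrix of multiplication by $f$, and let $D=|\det C|$.
\end{notation}

\begin{lemma}\label{lem:gauss}
The matrix $C$ has the following properties.
\begin{enumerate}
\item $\|Cz\|_2\ge\|z\|_2$ for all $z\in\R^p$.
\item $D>\frac15(p+1)^{(p-1)/2}$.
\item The ring $\mO/f\mO$ is isomorphic to $\Z/D\Z$, the element $X^2-1$ is a unit in it, and $3\nmid D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be a primitive complex $p$-th root of unity and let $\gamma=g(\zeta)$, so that $|\gamma|=\sqrt p$. The matrix $C$ is normal. Its eigenvalues are $f(1)=-1$ and $f(\zeta^a)=\chi(a)\gamma-\zeta^a$ for $a\ne0$. All have modulus at least $1$, which proves the first claim.

Expanding $\log|1-\chi(a)\zeta^a/\gamma|$ in a power series gives
\[
\log D=\frac{p-1}2\log p-\operatorname{Re}\sum_{j\ge1}\frac{S_j}{j\gamma^j},\qquad S_j=\sum_{a\ne0}\chi(a)^j\zeta^{aj}.
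\]
Here $S_1=\gamma$, $S_2=-1$, $S_3=\pm\gamma$, and $|S_j|<p$ for all $j$. Consequently
\begin{equation}\label{eq:D}
\Bigl|\log D-\frac{p-1}2\log p+1\Bigr|\le\frac1{2p}+\frac1{3p}+\frac1{4p(1-p^{-1/2})}<\frac5{4p}.
\end{equation}
Since $\frac{p-1}2\log(1+\frac1p)\le\frac12-\frac1{2p}$, we obtain the second claim from
\[
\log\frac{(p+1)^{(p-1)/2}}{D}<\frac32+\frac3{4p}\le\frac{45}{28}<\log5 .
\]

The ring $\mO/f\mO$ has $D$ elements. In it we have $J=-fJ=0$ and $X=g$. Hence $X^2=-p$ and $X=X^{p+1}=(-p)^{(p+1)/2}$, so the ring is a quotient of $\Z$. Imposing $X^2=1$ forces $X=1$, as $p$ is odd, and then $0=f(1)=-1$. Thus $X^2-1$ generates the unit ideal. If $3$ divided $D$, there would be a ring homomorphism onto $\F_3$. It would send the unit $X$ to $\pm1$ and the unit $X^2-1$ to $0$, which is impossible.
\end{proof}

We index the $n=p+1$ servers by $\F_p\cup\{\infty\}$ and the $p$ objects by $\F_p$. Append to $C$ an all-one row indexed by $\infty$. Let $P_j$, $Q_j$, and $Z_j$ be the sets of positions at which column $j$ of the resulting matrix equals $1$, $-1$, and $0$, respectively. Then
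\[
|P_j|=|Q_j|=\frac{p-1}2,\qquad Z_j=\{j,j+1\}.
\]

\begin{lemma}\label{lem:basis}
If $q\ge3$, there are $\eta_j\in\F_q\setminus\{0,1\}$ such that $\one$ and the vectors $w_j=\one_{P_j}+\eta_j\one_{Q_j}$, for $j\in\F_p$, form a basis of $\F_q^n$.
\end{lemma}

\begin{proof}
For $q=3$ take $\eta_j=-1$. The vectors are the columns of
$\bigl(\begin{smallmatrix}C&\one\\ \one^\top&1\end{smallmatrix}\bigr)$ reduced modulo $3$. Adding all other rows to the last one shows that the determinant is $\pm(p+1)D$, which is not divisible by $3$.

Let $q\ge4$. The determinant is a polynomial of degree at most one in each $\eta_j$, and $\F_q\setminus\{0,1\}$ has at least two elements. It therefore suffices to show that this polynomial is nonzero, for which we may substitute any values. Set $\eta_j=1$ for $1\le j\le p-1$, so that $w_j=\one-e_j-e_{j+1}$, where $e_p=e_0$. Together with $\one$, these vectors form a basis of the kernel of the linear form $\psi$ given by
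\[
\psi(e_\infty)=1,\qquad\psi(e_\nu)=(-1)^\nu\quad(1\le\nu\le p).
\]
In odd characteristic, $\eta_0=1$ gives $\psi(w_0)=2\ne0$. In characteristic two, $\eta_0=0$ gives $\psi(w_0)=|P_0|=1$, because $(p-1)/2$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Apply Lemma~\ref{lem:kernel} to the basis of Lemma~\ref{lem:basis}, with $w=\one$. This gives an MDS matrix $G$ in which the minimal recovery sets for object $j$ are
\[
P_j\cup Z_j,\qquad Q_j\cup Z_j,\qquad P_j\cup Q_j .
\]
Give every server weight $1$. As $(p+3)/2<p-1$, exactly the first two sets are light. Define
\[
c=\sum_jc_jX^j=\frac{p+1}2J+1-X,\qquad t=\frac{p(p+3)}2,\qquad\lambda_j=\frac{2c_j}t .
\]
Note that the $c_j$ are integers with $c_j\ge3$, and that $t=c(1)+p$.

An allocation $x$ of rate $\lambda$ that uses only light sets assigns $(c_j+z_j)/t$ to $P_j\cup Z_j$ and $(c_j-z_j)/t$ to $Q_j\cup Z_j$, where $|z_j|\le c_j$. Its load satisfies
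\[
t\,\delta(x)=c(1)\one+\sum_jc_j\one_{Z_j}+\sum_jz_j(\one_{P_j}-\one_{Q_j}).
\]
Write $z=\sum_jz_jX^j$. The server $\infty$ is saturated if and only if $z(1)=p$. The other servers are all saturated if and only if $(1+X)c+fz=pJ$, that is,
\begin{equation}\label{eq:z}
f\cdot(z-J)=X^2-1 .
\end{equation}
Evaluating~\eqref{eq:z} at $1$ shows that it implies $z(1)=p$. By Lemma~\ref{lem:gauss}(1), equation~\eqref{eq:z} has a unique real solution, and this solution satisfies $|z_j|\le1+\sqrt2<c_j$. It thus defines a tight allocation. By Lemma~\ref{lem:tight}, this is the only feasible allocation of rate $\lambda$.

Let $\omega=\omega(G,\lambda)$. Remark~\ref{rem:multiple} gives $\omega z\in\mO$, so $\omega(X^2-1)\in f\mO$ by~\eqref{eq:z}. By Lemma~\ref{lem:gauss}(3), $D$ divides $\omega$. The result now follows from Lemma~\ref{lem:gauss}(2).
\end{proof}

\begin{example}
The relation $X^2=-p$ shows that $D$ divides $p^p+1$. (The number $D$ is a classical Aurifeuillian factor; see~\cite{brent}.) For $p=7$ we have $7^7+1=2^3\cdot113\cdot911$, and~\eqref{eq:D} forces $D=113$. We obtain a system with eight servers, for instance over $\F_3$, whose region contains
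\[
\lambda=\tfrac1{35}(10,6,8,8,8,8,8).
\]
Since $Dz\in\mO$, the least number of uses that realizes $\lambda$ is $35\cdot113=3955$.
\end{example}

\section{The Number of Objects and the Binary Field}\label{sec:designs}

The matrices of the previous section have $k=n-1$ and $q\ge3$. We now consider the remaining parameters.

\begin{theorem}\label{thm:params}
The functions $\Omega(n,k)$ and $\Omega_2(n)$ satisfy the following bounds.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that $(ck)^{n/2}\le\Omega(n,k)\le(2k)^{n/2}$ for all $n>k\ge2$.
\item If $k\ge7$ and $k-3$ is a prime power, then
\[
k-4\le\liminf_{n\to\infty}\Omega(n,k)^{2/n}\le\limsup_{n\to\infty}\Omega(n,k)^{2/n}\le k .
\]
The last inequality holds for every $k$.
\item For $n\ge12$ we have $(n/8)^{n/2}e^{-o(n)}\le\Omega_2(n)\le2(n/3)^{n/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The construction for parts 1 and 2 uses systematic matrices and requests for only two objects, but its field size grows with $n$. In part 3 we do not know the correct constant between $1/8$ and $1/3$.
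\end{remark}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:params}]
Use Notation~\ref{not:vertex} with $\mR=\mR^{\min}(G)$, choose $U$ as in Lemma~\ref{lem:vertex}(3), and put $\Delta=|\det M_U|$. The final bounds below increase with $n$ and $k$, so they also cover smaller matrices. Each column of $M$ has at most $2k$ nonzero entries. Hence $\Delta\le(2k)^{n/2}$, which gives the upper bound in part 1.

For $a\in\R$ and $\theta>0$, consider the square matrix with rows indexed by $U\sqcup I$ that has a column $(\one_{R\cap U}-a\one,\ \theta e_i)$ for each pair with $x_{i,R}>0$. Subtracting the column of $(i,R_i)$ from the other columns of object $i$ shows that its determinant is $\pm\theta^{|I|}\Delta$. If $\|\one_{R\cap U}-a\one\|_2^2\le\rho$ for all these columns, Hadamard's inequality yields
\begin{equation}\label{eq:border}
\Delta^2\le(\rho+\theta^2)^m(1+\rho/\theta^2)^k .
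\end{equation}
With $a=0$ and $\rho=k$ we get $\Omega(n,k)^2\le(k+\theta^2)^n(1+k/\theta^2)^k$. Taking $n$-th roots and letting first $n\to\infty$ and then $\theta\to0$ gives the upper bound in part 2.

Now let $q=2$. With $a=1/2$, $\rho=n/4$, and $\theta^2=n/12$, inequality~\eqref{eq:border} becomes $\Delta\le2^k(n/3)^{m/2}$. A minimal recovery set $R$ for object $i$ satisfies $G\one_R=e_i$ over $\F_2$. The columns of $M$ therefore reduce modulo $2$ to vectors in $\ker G$, and $M_U$ has rank at most $n-k$ over $\F_2$. So at least $m-n+k$ invariant factors of $M_U$ are even. The product of all invariant factors is $\Delta$, and the largest is the exponent $d$. It follows that
\[
\omega(G,\lambda)\le d\le2^{1-(m-n+k)}\Delta\le2^{n+1}(n/12)^{m/2}\le2\max\{4,n/3\}^{n/2}.\qedhere
\]
\end{proof}

\subsection{Hypergraphs from Symmetric Designs}

All lower bounds in Theorem~\ref{thm:params} come from one family of hypergraphs. Their vertices carry labels in a large cyclic group, and the labels on each edge sum to zero.

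\begin{notation}\label{not:design}
Fix a symmetric $(v,\kappa,\mu)$-design on the points $0,\dots,v-1$, of order $\ell=\kappa-\mu\ge4$; see Appendix~\ref{app}. For an integer $h\ge1$, put
\[
N=2hv,\qquad r=\kappa+1,\qquad L=\ell^h,\qquad\Phi=1+L+\dots+L^{v-1}\ge\ell^{h(v-1)} .
\]
Let $V$ consist of the $N$ pairs $(u,i)$ and $(u,\beta)$, where $0\le u<h$, $i$ is a point, and $\beta$ is a block. We read $(h,i)$ as $(0,i+1\bmod v)$, and we write $o=(0,0)$. The $N$ \textbf{edges} are
\[
E_{u,\beta}=\{(u,i)\mid i\in\beta\}\cup\{(u,\beta)\},\qquad
E_{u,i}=\{(u,\beta)\mid\beta\ni i\}\cup\{(u+1,i)\}.
\]
Let $B$ be the $N\times N$ matrix whose columns are their indicator vectors. Define $\phi\colon V\to\Z/\Phi\Z$ by
\[
\phi(u,i)=\ell^uL^i,\qquad\phi(u,\beta)=-\ell^u\sum_{i\in\beta}L^i,
\]
and write $\phi(R)=\sum_{\nu\in R}\phi(\nu)$ for $R\subseteq V$.
\end{notation}

\begin{lemma}\label{lem:design}
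The objects of Notation~\ref{not:design} have the following properties.
\begin{enumerate}
\item All row and column sums of $B$ equal $r$, and $\|Bz\|_2\ge\|z\|_2$ for all $z\in\R^N$.
\item $\phi(o)=1$, $\phi(V)=0$, and $\phi(E)=0$ for every edge $E$.
\item If $h\ge2$, then $\phi$ is injective on each edge and takes at least $r+1$ values on $V$.
\item If $h=1$, then $B$ has rank at least $N-2$ over $\F_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the incidence matrix of the design. The vertices displayed last in the edges run through $V$ exactly once. With a suitable ordering, $B$ is thus the sum of a permutation matrix and a block diagonal matrix with blocks $A$ and $A^\top$. The singular values of $A$ are at least $\sqrt\ell\ge2$, and the first claim follows.

Since $L^v\equiv1\pmod\Phi$, the formula for $\phi(u,i)$ also holds for $u=h$. Clearly $\phi(o)=1$ and $\phi(E_{u,\beta})=0$. The identity $\sum_{\beta\ni i}\sum_{j\in\beta}L^j=\ell L^i+\mu\Phi$ gives $\phi(E_{u,i})=0$. Also $\phi(V)=\sum_u\ell^u(1-\kappa)\Phi=0$.

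For the third claim, let $d\in\Z^v$ be nonconstant with $\max_id_i-\min_id_i<L$. Then $\Phi$ does not divide $\sum_id_iL^i$. Indeed, after subtracting a multiple of $\Phi$ we may assume $0\le d_i<L$, and a multiple of $\Phi$ in $[0,L^v)$ has all its $v$ digits in base $L$ equal. Now, up to a sign and the unit $\ell^u$, the difference of the labels of two vertices in an edge is $\sum_id_iL^i$, where $d$ is one of
\[
e_i-e_j,\qquad\one_\beta-\one_{\beta'},\qquad\one_\beta+e_i,\qquad\one_\beta+\ell e_i ,
\]
with $i\ne j$, $\beta\ne\beta'$, and $i\in\beta$. These vectors are nonconstant, and their entries differ by at most $\ell+1<L$. The same argument shows that the $v\ge\kappa+\ell>r$ labels $L^i$ are distinct.

Finally, let $h=1$ and let $z\in\F_2^V$ be orthogonal to all columns of $B$. Omitting the index $u$, we have $z_\beta=\sum_{i\in\beta}z_i$ and hence $z_{i+1}=\ell z_i+\mu\sum_{j=0}^{v-1}z_j$. Thus $z$ is determined by $z_0$ and $\sum_{j=0}^{v-1}z_j$.
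\end{proof}

\subsection{From Hypergraphs to Codes}

We first use the labels to define evaluation points of a Reed--Solomon code, possibly with repetitions. Expressing subset sums through such codes is a known device; see for instance~\cite{gv}. For $k=3$, objects lying on many secants of the evaluation set are used in~\cite{oval}. Our code may have light recovery sets other than the edges, but these obey the same congruence.

\begin{proposition}\label{prop:RS}
In Notation~\ref{not:design}, let $h\ge2$ and $q\equiv1\pmod\Phi$. There are a systematic matrix $G\in\F_q^{(r+1)\times(N+1)}$ and a rational point $\lambda\in\Lambda(G)$ with $\omega(G,\lambda)\ge\Phi/r$.
\end{proposition}

\begin{proof}
Let $\xi\in\F_q^*$ have order $\Phi$, and put $a_\nu=\xi^{\phi(\nu)}$. Index the servers by $V\cup\{\infty\}$ and take the columns
\[
g_\nu=(1,a_\nu,\dots,a_\nu^r)^\top\quad(\nu\in V),\qquad g_\infty=(1,0,\dots,0,-(-1)^r)^\top .
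\]
They span $\F_q^{r+1}$ by Lemma~\ref{lem:design}(3). Extend the independent pair $g_\infty,g_o$ to a basis made of columns, place these columns first, and express all columns in this basis. The resulting matrix $G$ is systematic. A set $R$ recovers object $1$, respectively $2$, if and only if the span of $\{g_\nu\mid\nu\in R\}$ contains $g_\infty$, respectively $g_o$.

Let $R\subseteq V$ with $|R|\le r$. Let $\sum_{j=0}^r\pi_jY^j$ be the product of the factors $Y-a$ over the distinct elements $a$ of $\{a_\nu\mid\nu\in R\}$. The vector $\pi$ is orthogonal to $g_\nu$ for all $\nu\in R$, and
\[
\pi^\top g_\infty=\pi_0-(-1)^r\pi_r .
\]
If there are fewer than $r$ distinct elements, this equals $\pi_0\ne0$, so $R$ does not recover object $1$. If there are $r$ of them, the span in question is $\pi^\perp$. In that case $R$ recovers object $1$ if and only if $\prod_{\nu\in R}a_\nu=1$, that is, $\phi(R)=0$.

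Give weight $1$ to the servers in $V$ and weight $r$ to $\infty$. The light sets for object $1$ are $\{\infty\}$ and the $r$-subsets of $V$ with distinct labels summing to zero. By Lemma~\ref{lem:design}, they include all edges. The light sets for object $2$ are the singletons $\{\nu\}\subseteq V$ with $\phi(\nu)=1$.

The vector $z=\frac1r(\one-B^{-1}e_o)$ is nonnegative by Lemma~\ref{lem:design}(1), and $Bz=\one-e_o/r$. For object $1$, assign $1$ to $\{\infty\}$ and $z_E$ to each edge $E$. For object $2$, assign $1/r$ to $\{o\}$. This is a tight allocation of rate
\[
\lambda=\Bigl(1+\frac{Nr-1}{r^2},\ \frac1r,\ 0,\dots,0\Bigr).
\]
Let $\omega=\omega(G,\lambda)$ and $s=r^2\omega$. By Remark~\ref{rem:multiple} and Lemma~\ref{lem:tight}, there is a tight allocation $x$ of rate $\lambda$ with $sx$ integral. Each server has load $s$ under $sx$. Summing labels in $\Z/\Phi\Z$, we find
\[
0=s\,\phi(V)=\sum_{i,R}(sx_{i,R})\,\phi(R\cap V)=s\lambda_2=r\omega .
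\]
Hence $\Phi$ divides $r\omega$.
\end{proof}

Over $\F_2$ we instead use one object for each edge.

\begin{proposition}\label{prop:binary}
In Notation~\ref{not:design}, let $h=1$. There are a binary matrix $G$ with $N+5$ columns and a rational point $\lambda\in\Lambda(G)$ with $\omega(G,\lambda)\ge\Phi/N$.
\end{proposition}

\begin{proof}
Call $K=V\cup\{\infty\}$ the set of core servers, and let $w=\one_K$. Consider the $N$ binary vectors $\one_{E\cup\{\infty\}}$, where $E$ is an edge, together with $e_o$. By Lemma~\ref{lem:design}(4), some $N-3$ of them are independent modulo $w$. For each of the other four, introduce a new server and add its standard basis vector to that vector. The $N+1$ vectors are now independent modulo $w$, and Lemma~\ref{lem:kernel} gives a matrix $G$.

The object of an edge $E$ has two minimal recovery sets, which meet $K$ in $E\cup\{\infty\}$ and in $V\setminus E$. The object of $e_o$ also has two, which meet $K$ in $\{o\}$ and in $K\setminus\{o\}$. We name these sets by their core parts. Among them, a new server belongs only to the two sets of its own object. Give weight $1$ to the servers in $V$, weight $N-2r>0$ to $\infty$, and weight $0$ to the new servers. Both sets of an edge have weight $N-r$ and are light. For the object of $e_o$, only $\{o\}$ is light.

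Let $t=N^2+1$. Let $\lambda$ give rate $2N/t$ to the object of each edge, $2(N-r)/t$ to the object of $e_o$, and $0$ to all others. An allocation of rate $\lambda$ on light sets assigns $(N+z_E)/t$ to $E\cup\{\infty\}$ and $(N-z_E)/t$ to $V\setminus E$, where $|z_E|\le N$. With $\sigma=\one^\top z$, its load multiplied by $t$ is $N^2+\sigma$ at $\infty$, at most $2N\le t$ at each new server, and
\[
(N^2-\sigma)\one+2Bz+2(N-r)e_o
\]
on $V$. Thus the allocation is tight if and only if $\sigma=1$ and
\begin{equation}\label{eq:bin}
Bz=\one-(N-r)e_o .
\end{equation}
Summing the coordinates in~\eqref{eq:bin} gives $\sigma=1$. The solution of~\eqref{eq:bin} is $z=\one/r-(N-r)B^{-1}e_o$, and it satisfies $|z_E|\le N$ by Lemma~\ref{lem:design}(1). By Lemma~\ref{lem:tight}, it gives the only feasible allocation of rate $\lambda$. For $\omega=\omega(G,\lambda)$, Remark~\ref{rem:multiple} shows that $\omega z$ is integral. Multiplying~\eqref{eq:bin} by $\omega$ and summing labels gives $\omega(N-r)\equiv0\pmod\Phi$.
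\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:params}]
A field as in Proposition~\ref{prop:RS} always exists, because any prime not dividing $\Phi$ has a power congruent to $1$ modulo $\Phi$.

For part 1 we may assume that $k$ exceeds an absolute constant, since $\Omega(n,k)\ge1$ and $c$ can be decreased. Put $h=\lceil n/k\rceil\ge2$ and $a=(n-1)/(2h)$, so that $k/4\le a\le k/2$. By Theorem~\ref{thm:primes} there is a prime $v\equiv3\pmod4$ with $a-a/\log^2a\le v\le a$. For the Paley design on $v$ points and large $k$, we have
\[
N+1\le n,\qquad r+1\le k,\qquad\frac k{17}\le\ell\le k,\qquad h(v-1)\ge\frac n2\Bigl(1-\frac1{\log k}\Bigr).
\]
Hence $\Phi\ge(\ell/e)^{n/2}$. As $r\le2^{n/2}$, Proposition~\ref{prop:RS} gives $\Omega(n,k)\ge(k/(34e))^{n/2}$.

For part 2, take a projective plane of order $\ell=k-3$ and $h=\lfloor(n-1)/(2v)\rfloor$. Then $r+1=k$ and $v=\ell^2+\ell+1$, and Proposition~\ref{prop:RS} gives
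\[
\liminf_{n\to\infty}\Omega(n,k)^{2/n}\ge\ell^{1-1/v}\ge\ell-\frac{\ell\log\ell}v\ge k-4 .
\]

For part 3, take the Paley design for the largest prime $v\equiv3\pmod4$ with $2v+5\le n$. Then $v=n/2-O(n/\log^2n)$, and Proposition~\ref{prop:binary} gives, for large $n$,
\[
\Omega_2(n)\ge\frac1{2v}\Bigl(\frac{v+1}4\Bigr)^{v-1}=(n/8)^{n/2}e^{-o(n)}.\qedhere
\]
\end{proof}

\section{The Speed of Approximation}\label{sec:rate}

The examples above leave some servers with no spare capacity. We now determine, up to a constant factor, how much spare capacity removes the overhead. The answer depends neither on $n$ nor on $q$.

\begin{theorem}\label{thm:round}
Integer allocations satisfy the following bounds.
\begin{enumerate}
\item Let $G\in\F_q^{k\times n}$, let $\tau\ge0$ be real, and let $b\in\tau\Lambda(G)\cap\Z^k$. There is an integer allocation of rate $b$ in which every server has load at most $\tau+11\sqrt k$.
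\item For every $q$ and every $k\ge11$ there is $G\in\F_q^{k\times(k+1)}$ with the following property. For each integer $\tau\ge k$ there is $b\in\tau\Lambda(G)\cap\Z^k$ such that every integer allocation of rate $b$ gives some server a load greater than $\tau+\sqrt k/5$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part 1, for every integer $s\ge11\sqrt k$ we have
\[
\Bigl(1-\frac{11\sqrt k}s\Bigr)\Lambda(G)\cap\frac1s\Z^k\ \subseteq\ \Lambda_1(G,s)\ \subseteq\ \Lambda(G)\cap\frac1s\Z^k .
\]
Lowering coordinates towards zero keeps a point in $\Lambda(G)$. Hence, for each $\lambda\in\Lambda(G)$, the point with coordinates $\lfloor(s-11\sqrt k)\lambda_i\rfloor/s$ lies in $\Lambda_1(G,s)$. This makes the density statement of Theorem~\ref{thm:akrs} effective for $\Lambda(G)$.
\end{remark}

The proof of part 1 follows the halving method of Lov\'asz, Spencer, and Vesztergombi~\cite{lsv}. We pair recovery sets of the same object so that the rate stays fixed. Part 2 realizes in a code the standard Hadamard example from discrepancy theory.

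\begin{proof}[Proof of Theorem~\ref{thm:round}]
Start from an allocation of rate $b$ and load at most $\tau\one$. For each object, round all entries but one down to multiples of $2^{-j}$, and add the excess to the remaining entry. For large $j$ this gives an allocation $x$ of rate $b$, with $2^jx$ integral and $\delta(x)\le(\tau+1/4)\one$.

Suppose $j\ge1$. For each $i$ the integers $2^jx_{i,R}$ have the even sum $2^jb_i$. We can therefore arrange the sets $R$ for which $2^jx_{i,R}$ is odd in pairs $(R,R')$. Each vector $\one_R-\one_{R'}$ has Euclidean norm at most $\sqrt{2k}$. By Theorem~\ref{thm:komlos}, the pairs of all objects can be oriented so that the sum of these vectors has maximum norm at most $6\sqrt{\pi k}$. In each pair, move $2^{-j}$ from $x_{i,R'}$ to $x_{i,R}$. The entries stay nonnegative and become multiples of $2^{-(j-1)}$. The rate is unchanged, and each load grows by at most $2^{-j}\cdot6\sqrt{\pi k}$. Repeating this until $j=0$ gives an integer allocation with loads at most $\tau+1/4+6\sqrt{\pi k}<\tau+11\sqrt k$.

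For part 2, let $m$ be the largest power of two with $3m\le k+1$. Then $m\ge4$ and $m>k/6$. Let $H$ be a Hadamard matrix of order $m$, and let $P_j\subseteq[2m]$ be the set of positions where column $j$ of $W=\bigl(\begin{smallmatrix}H\\-H\end{smallmatrix}\bigr)$ equals $1$. Apply Lemma~\ref{lem:kernel} with $n=k+1$, $w=\one_{[2m]}$, and $w_j=\one_{P_j}+e_{2m+j}$ for $j\in[m]$. The minimal recovery sets for object $j\le m$ are
\[
P_j\cup\{2m+j\}\qquad\text{and}\qquad([2m]\setminus P_j)\cup\{2m+j\}.
\]
Choose odd positive integers $b_1,\dots,b_m$ that sum to $2\tau$ and differ by at most $2$, and put $b_j=0$ for $j>m$. Then $b_j\le2\tau/m+2\le\tau$. Dividing each $b_j$ equally between its two sets shows that $b\in\tau\Lambda(G)$.

In an integer allocation of rate $b$, the difference $z_j$ between the amounts on the first and the second set of object $j$ is odd. The load on the first $2m$ servers is $\tau\one+Wz/2$, and its largest entry is
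\[
\tau+\frac{\|Hz\|_\infty}2\ge\tau+\frac{\|Hz\|_2}{2\sqrt m}=\tau+\frac{\|z\|_2}2\ge\tau+\frac{\sqrt m}2>\tau+\frac{\sqrt k}5 .\qedhere
\]
\end{proof}

\appendix

\section{Number Theory, Designs, and Vector Balancing}\label{app}

Let $p\equiv3\pmod4$ be prime, let $\chi$ be the Legendre symbol, and let $\zeta$ be a primitive complex $p$-th root of unity. The \textbf{Gauss sum} $\gamma=\sum_a\chi(a)\zeta^a$ satisfies $\gamma^2=-p$, and $\sum_a\chi(a)\zeta^{ab}=\chi(b)\gamma$ for all $b\in\F_p$. The identity $g^2=J-p$ of Section~\ref{sec:main} follows by evaluating both sides at all $p$-th roots of unity. For these facts, and for the prime number theorem in progressions with its classical error term, see~\cite{davenport}. The latter has the following consequence.

\begin{theorem}\label{thm:primes}
For every sufficiently large real $a$, the interval $[a-a/\log^2a,\,a]$ contains a prime congruent to $7$ modulo $12$.
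\end{theorem}

A \textbf{symmetric $(v,\kappa,\mu)$-design} has $v$ points and $v$ blocks. Its incidence matrix $A$ has all row and column sums equal to $\kappa$ and satisfies
\[
AA^\top=A^\top A=\ell\,\mathrm{Id}+\mu\,\one\one^\top ,
\]
where $\ell=\kappa-\mu$ is the \textbf{order}. The union of two blocks has $\kappa+\ell$ points, so $v\ge\kappa+\ell$. For every prime power $\ell$ there is a \textbf{projective plane}, with parameters $(\ell^2+\ell+1,\ell+1,1)$. For every prime $v\equiv3\pmod4$, the translates of the nonzero squares modulo $v$ form the \textbf{Paley design}, with parameters $(v,(v-1)/2,(v-3)/4)$. A \textbf{Hadamard matrix} of order $m$ is a $\pm1$ matrix $H$ with $H^\top H=m\,\mathrm{Id}$, and one exists whenever $m$ is a power of two. See~\cite{vlw} for these constructions.

The last result we use is the following theorem of Guo, Fang, and Lu. An elementary proof with a larger absolute constant is given in~\cite{kl}.

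\begin{theorem}[{\cite[Theorem 1.1]{gfl}}]\label{thm:komlos}
If $u_1,\dots,u_m\in\R^n$ have Euclidean norm at most $1$, there are signs $\varepsilon_j\in\{\pm1\}$ with $\|\sum_j\varepsilon_ju_j\|_\infty<3\sqrt{2\pi}$.
\end{theorem}

\end{document}
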